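# The Instance-Dependent Complexity of Replicable Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify the quantity that governs the regret of replicable multiarmed bandit algorithms. It is defined through the "resistance" of the histogram of the gaps. A single algorithm attains it on all instances. For any fixed replicability level, no algorithm improves on it by more than logarithmic factors, even if the multiset of gaps is known in advance. We also show that evenly spaced gaps force the worst-case cost of replicability, including its dependence on the replicability level. These results answer questions of Deb & Banerjee (2026).

## 1 Introduction

A sequential experiment saves effort by reacting to its data, but every reaction is a point at which a repetition of the experiment may take a different course. Suppose that two laboratories screen the same large pool of compounds with the same protocol and the same random seed. To be economical, the protocol should discard poor compounds early. If the compounds fall into well separated groups, the laboratories will discard the same ones. If their qualities form a continuum, many compounds lie close to any cutoff, and the two experiments soon diverge. The price of agreement therefore depends on how the alternatives are arranged, and not only on how far each is from the best. We determine this price.

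Following Impagliazzo et al. (2022) and Esfandiari et al. (2023), a bandit algorithm is called *$\rho$-replicable* if, on every instance, two runs with a common seed and independent rewards play the same sequence of arms with probability at least $1-\rho$. Without this requirement, the regret with $K$ arms is governed by $H_1=\sum_a 1/\Delta(a)$, where $\Delta(a)$ are the gaps of the suboptimal arms. Esfandiari et al. (2023) obtained replicable regret $\tilde O(K^2H_1/\rho^2)$. Komiyama et al. (2024) separated the cost of replicability from the leading logarithmic term. They also analyzed an explore-then-commit strategy, with regret $\tilde O(\sum_a\Delta(a)/(\rho\Delta_{\min})^2)$.

The closest work is that of Deb & Banerjee (2026). They improved the upper bound to $\tilde O(KH_1/\rho^2)$ and showed that every algorithm pays a factor of order $K/\ln K$ over $H_1/\rho^2$ on some instance. They left three questions open:

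1. Which instance-dependent complexity replaces $H_1$ under replicability?
2. Can one algorithm match both the explore-then-commit bound and their elimination bound?
3. Is there a single multiset of gaps on which every algorithm pays $KH_1/\rho^2$, up to logarithmic factors?

We answer the first question with a complexity $H_*$ that lies between $H_1$ and $4KH_1$, and we answer the other two affirmatively.

The difficulty in the upper bound is that good places for a cutoff must themselves be found replicably. Moreover, there may be no single good place, but only many mediocre ones. We draw many weak cutoffs from a Gibbs distribution and let them act together. The analysis compares this distribution with its population counterpart. This is the PAC-Bayesian technique of distribution-dependent priors (Lever et al., 2010), which Seldin et al. (2011) used for bandits. Closeness of distributions is turned into agreement by correlated sampling, as in Bun et al. (2023).

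The lower bound has two difficulties. First, the multiset of gaps is fixed, so we cannot simply draw independent means, as is done for the many-coin problem (Hopkins et al., 2024). Second, some arms are played so often that their means are effectively revealed. We average over permutations of the instance, as in Simchowitz et al. (2017), and connect each arm to the best one by a chain of small exchanges between arms that have not yet been played much.

We stress that our bounds match on every multiset for *fixed* $\rho$. As $\rho\to0$, we prove that the factor $\rho^{-2}$ is necessary for evenly spaced gaps, but we do not claim this for all multisets.

Section 2 states the results and Section 3 discusses them. The proofs are in the appendix.

## 2 Main Results

We begin with a stability theorem for a rule that selects a subset of noisy scores. We then use the rule in a bandit algorithm, and finally give matching lower bounds. Throughout, $K\ge2$, and $C,c$ denote positive universal constants.

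### 2.1 A Stable Selection Rule

We use *correlated sampling* (see Bavarian et al., 2020). For a finite set, this is a map from a random seed and a distribution $P$ to a sample from $P$. With a common seed, the samples from $P$ and $Q$ differ with probability at most $2\,\mathrm{TV}(P,Q)$.

Let $\sigma(u)=1/(1+e^{-u})$ and $s(u)=\min\{1,\max\{0,u\}\}$, and let $\mathcal M=\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\}$. The rule **Select** receives a set $A$ of at most $K$ arms, scores $x_a\in[0,1]$, a width $h\in(0,1]$ and an integer $L$.

1. Draw $U$ uniformly from $[0,h)$ and form the grid
$$\mathcal Z=\{z\in U+h\mathbb Z:\ 0\le z\le \max_a x_a-2h\}.$$
Define the *crowding* at $z$ by $d(z)=\sum_{a\in A}e^{-|x_a-z|/h}$.
2. Independently for each $m\in\mathcal M$, scan $\mathcal Z$ from the top. Make each scanned point $z$ a *gate* with probability $\sigma(-d(z)/m)$, and stop once there are $2Lm$ gates or the grid is exhausted. Then *mark* each arm independently with probability $\sigma(y_a-L)$, where
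$$y_a=\frac1m\sum_{\text{gates }z}s\Big(\frac{z-x_a}{h}\Big).$$
3. Return the arms that were not marked for any $m$. If there are none, return $A$.

The whole outcome of step 2 is drawn by one call to correlated sampling.

**Theorem 1 (Stability of selection).** *Let the $x_a$ be independent, each an average of $n$ independent random variables in $[0,1]$. Put $\varepsilon=1/(h\sqrt n)$. Assume that $e^L\ge\max\{6K,1/h\}$ and $32L\varepsilon^2\le1$. Then there is a set $\bar A$, determined by the seed and the distribution of the scores, such that*
$$\mathbb P(\mathbf{Select}\text{ does not return }\bar A)\le 33L^{3/2}\varepsilon .$$

The number of arms enters only through $L$, however the scores are arranged. Their arrangement determines only which arms get removed.

### 2.2 Application to Replicable Bandits

The game has $T$ rounds, and each arm has i.i.d. rewards in $[0,1]$ with mean $\mu(a)$. Let $\mu^*=\max_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$, and let $\Delta_{\min}$ be the smallest positive gap. If arm $a$ is played $N(a)$ times, the regret is $\sum_a\Delta(a)N(a)$.

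For $w>0$, divide the gaps into cells of width $w$ and count them:
$$c_i(w)=|\{b:\ (i-1)w\le\Delta(b)<iw\}|.$$
Define the *resistance* between a suboptimal arm $a$ and the best arm by
$$r(w,a)=\sum_{i=1}^{\lfloor\Delta(a)/w\rfloor}\frac1{c_i(w)},\qquad\text{where }1/0=\infty .$$
One may picture the cells as connected in series, with one unit resistor for each arm connected in parallel inside its cell. Define the *resolution* of $a$ and the complexity of the instance by
$$w(a)=\sup\{w:\ r(w,a)\ge1\},\qquad H_*=\sum_{a:\Delta(a)>0}\frac{\Delta(a)}{w(a)^2}.$$

**Lemma 1.** *Let $k(a)$ be the number of arms that are strictly better than $a$. With sums over suboptimal arms,*
$$H_1\le H_*\le4\min\Big\{\sum_a\frac{k(a)}{\Delta(a)},\ \sum_a\frac{\Delta(a)}{\Delta_{\min}^2}\Big\}.$$

The algorithm works in phases. Fix $\rho,\delta\in(0,1)$ and let
$$L=\Big\lceil\ln\frac{6KT}{\delta}\Big\rceil,\qquad h_\ell=2^{-\ell},\qquad n_\ell=\Big\lceil\frac{5000L^5}{\rho^2h_\ell^2}\Big\rceil .$$
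Initially all arms are active. In phase $\ell=1,2,\dots$, play each active arm $n_\ell$ times in a fixed order. Then obtain the next active set by applying **Select** to the average rewards of this phase, with width $h_\ell$ and a fresh part of the seed. Stop after $T$ rounds.

**Theorem 2.** *The algorithm is $\rho$-replicable. With probability at least $1-\delta$, every suboptimal arm satisfies*
$$N(a)\le\frac{CL^9}{\rho^2w(a)^2},$$
*and hence the regret is at most $CL^9H_*/\rho^2$.*

Replicability also holds when the reward distributions vary obliviously with time, as in Ahmadi et al. (2024).

By Lemma 1, Theorem 2 recovers the upper bounds quoted in the introduction up to logarithmic factors. It can be better than all of them by a factor of order $K$. For example, let half of the arms have distinct gaps in $[1/K,2/K]$, and let the other suboptimal arms have gap $1/2$. Then $H_*=\Theta(K^2)$, whereas $KH_1$ and both sums in Lemma 1 are $\Theta(K^3)$.

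### 2.3 Lower Bounds

Fix gaps $0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le1/2$. The *shuffled instance* assigns Bernoulli distributions with means $3/4-\Delta_j$ to the arms by a uniformly random permutation. The algorithm may know the gaps. We name the arms by their ranks, and probabilities include the permutation. Put
$$p=\ln(K/\rho),\qquad w_\rho(a)=\sup\{w:\ r(w,a)\ge\rho^{-2}\}\le w(a).$$

**Theorem 3.** *Let $\rho\le1/4$. If a $\rho$-replicable algorithm plays the best arm of the shuffled instance more than $4/\Delta_{\min}^2$ times with probability at least $3/4$, then every suboptimal arm satisfies*
$$\mathbb E N(a)\ge\frac{c}{p^4w_\rho(a)^2}.$$
*Moreover, if $T\ge8K/\Delta_{\min}^3$, then every $\rho$-replicable algorithm has expected regret at least $cH_*/\ln^4(4K)$ on the shuffled instance.*

Thus, for fixed $\rho$, the algorithm of Theorem 2 is optimal up to logarithmic factors on every such multiset, and even for every individual arm. This answers the first question.

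It also answers the second. Suppose that some family of replicable algorithms guarantees $\tilde O(H/\rho^2)$, where $H$ depends only on the multiset of gaps. Theorem 3 with $\rho=1/4$ gives $H_*=\tilde O(H)$, so Theorem 2 matches that guarantee for every $\rho$.

The next theorem answers the third question.

**Theorem 4.** *Let $\Delta_j=(j-1)/(4K)$, where $K$ exceeds a universal constant. Let $\rho\le1/50$ and $T\ge K^3/\rho^2$. Every $\rho$-replicable algorithm has expected regret on the shuffled instance at least*
$$\frac{cK^2}{\rho^2p^4}=\Omega\Big(\frac{KH_1}{\rho^2p^5}\Big).$$

For these gaps Lemma 1 gives $H_*\le16K^2$, so the dependence on $\rho$ in Theorem 2 cannot be improved in general.

## 3 Discussion

We have shown that the cost of replicably discarding an arm is determined by the distribution of the arms above it. One wide empty interval of gaps makes the arm cheap to discard. Many thinly populated intervals can serve the same purpose, because their resistances add. An even spread offers neither and is the worst case.

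Several questions remain. The first is the exact dependence on $\rho$ for a given multiset as $\rho\to0$. Theorems 2 and 3 place the number of plays of arm $a$ between $w_\rho(a)^{-2}$ and $(\rho w(a))^{-2}$, up to logarithmic factors.

The second is efficiency. We have not optimized the logarithmic factors, and we do not give a polynomial-time implementation of the correlated sampling step.

Finally, the upper bound allows several best arms, whereas the lower bound assumes a unique one. With many best arms an algorithm could gain by subsampling, so the complexity may be different.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions.

**Lemma 2.** *For all real $\theta$ and $u$,*
$$\mathrm{kl}(\sigma(\theta)\,\|\,\sigma(\theta+u))\le\min\{\sigma(\theta)(e^u-1-u),\ u^2/8\}.$$

*Proof.* The divergence equals $\ln(1+\sigma(\theta)(e^u-1))-\sigma(\theta)u$. The first bound follows from $\ln(1+v)\le v$. For the second, this function of $u$ and its derivative vanish at zero, and its second derivative is at most $1/4$. ∎

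*Proof of Theorem 1.* Let $\bar x_a=\mathbb Ex_a$ and $\bar d(z)=\mathbb Ed(z)$. Define $\bar A$ by running **Select** with the same seed and with $\bar x,\bar d$ in place of $x,d$. Bars will denote quantities in this reference run. Note that $|\mathcal M|\le2L$ and that the grid has at most $1/h\le e^L$ points.

By Hoeffding's lemma, $\xi_a=(x_a-\bar x_a)/h$ is sub-Gaussian with variance proxy $\varepsilon^2/4\le1/4$. Hence $\mathbb E\xi_a^4\le\varepsilon^4$ and $\mathbb Ee^{4|\xi_a|}\le2e^2$. The Cauchy–Schwarz inequality, Jensen's inequality and the sub-Gaussian maximal inequality give
$$\mathbb E[\xi_a^2e^{2|\xi_a|}]\le4\varepsilon^2,\qquad \mathbb Ee^{-|\xi_a|}\ge\tfrac12,\qquad \mathbb E\max_a|\xi_a|\le\varepsilon\sqrt L. \tag{1}$$
Since $U$ is uniform, the two grids differ with probability at most $\mathbb E\max_a|\xi_a|\le\varepsilon\sqrt L$.

Now fix $U$. Let $P_x$ and $\bar P$ be the laws of the outcome of step 2, both on the reference grid, computed from $(x,d)$ and $(\bar x,\bar d)$ respectively. We bound $\mathbb E\,\mathrm{KL}(\bar P\|P_x)$.

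Let $k_a(z)=e^{-|\bar x_a-z|/h}$. The $a$-th term of $d(z)$ lies between $k_a(z)e^{-|\xi_a|}$ and $k_a(z)e^{|\xi_a|}$, so it differs from $k_a(z)$ by at most $k_a(z)|\xi_a|e^{|\xi_a|}$. By (1) and independence,
$$\sum_ak_a(z)\le2\bar d(z),\qquad \operatorname{Var}d(z)\le4\varepsilon^2\sum_ak_a(z)^2\le8\varepsilon^2\bar d(z). \tag{2}$$

Fix $m\in\mathcal M$. Put $t_z=\bar d(z)/m$ and
$$\Theta=\sum_z\bar P(z\text{ is a gate})\,t_z\,e^{t_z/(4L)}.$$
There are at most $2Lm$ gates, so the points with $t_z\le4L$ contribute at most $8eL^2m$. Any other point is a gate with probability at most $e^{-t_z}$ and contributes at most $t_ze^{-3t_z/4}\le e^{-L}$. Therefore
$$\Theta\le23L^2m. \tag{3}$$

*The gates.* The variable $u=(\bar d(z)-d(z))/m$ is a sum of independent centered terms bounded by one. Applying $e^v\le1+v+v^2$ to each term and using (2),
$$\mathbb E[e^u-1-u]\le e^{\operatorname{Var}u}-1\le\frac{8\varepsilon^2t_z}{m}\,e^{t_z/(4L)}.$$
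In the chain rule for KL, the decision at $z$ is weighted by $\bar P(z\text{ is scanned})$. Also,
$$\bar P(z\text{ is scanned})\,\sigma(-t_z)=\bar P(z\text{ is a gate}).$$
By the first bound of Lemma 2, the gates contribute at most $8\varepsilon^2\Theta/m$ in expectation.

*The marks.* Fix the gates. The function $v\mapsto\sum_{\text{gates }z}s((z-v)/h)$ varies only on the intervals $[z-h,z]$, whose interiors are disjoint. Hence $|y_a-\bar y_a|\le|\xi_a|/m$. Moreover, $y_a=\bar y_a$ unless some gate satisfies $|\bar x_a-z|\le h(1+|\xi_a|)$. Thus
$$(y_a-\bar y_a)^2\le\frac{\xi_a^2\,e^{1+|\xi_a|}}{m^2}\sum_{\text{gates }z}k_a(z).$$
Under $\bar P$ the gates do not depend on $x$. By (1), (2) and the second bound of Lemma 2, the marks contribute at most $e\varepsilon^2\Theta/m$ in expectation.

Using (3) and summing over $m$, we get $\mathbb E\,\mathrm{KL}(\bar P\|P_x)\le500L^3\varepsilon^2$. By Pinsker's and Jensen's inequalities, the correlated samples from $P_x$ and $\bar P$ differ with probability at most $32L^{3/2}\varepsilon$. Adding the probability that the grids differ completes the proof. ∎

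### A.2 Proof of Lemma 1

For $w>\Delta(a)$ the sum defining $r(w,a)$ is empty, so $w(a)\le\Delta(a)$.

Let $q=\lceil\sqrt{k(a)}\rceil$. The first $q$ cells of width $\Delta(a)/q$ contain $k(a)$ arms in total. By the Cauchy–Schwarz inequality their resistance is at least $q^2/k(a)\ge1$. Hence $w(a)\ge\Delta(a)/(2\sqrt{k(a)})$.

Finally, the second cell of width $\Delta_{\min}/2$ is empty, so
$$w(a)\ge w_\rho(a)\ge\Delta_{\min}/2. \tag{4}$$
Substituting these three bounds into the definition of $H_*$ proves the lemma. ∎

### A.3 Proof of Theorem 2

*Replicability.* A completed phase has $4^\ell\le T$. Thus there are at most $L$ completed phases, and in each of them Theorem 1 applies with $\varepsilon\le\rho/(70L^{5/2})$.

Define a reference run that uses the set $\bar A$ of Theorem 1 after every phase. It depends only on the seed and the reward distributions. Condition on the past and suppose that an actual run has agreed with the reference run so far. Both then play the same arms at the same rounds of the current phase, and the rewards and the seed of this phase are fresh. By Theorem 1, their next active sets differ with probability at most $\rho/(2L)$.

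A union bound over the phases and the two runs proves replicability. This argument uses independence across rounds, but not identical distributions.

*Regret.* Fix a best arm $a^*$ and a completed phase in which it is active. Write $h=h_\ell$. By Hoeffding's inequality, except with probability $2Ke^{-L}$, all active arms satisfy $|x_a-\mu(a)|\le h$. Assume that this holds.

Every grid point is at most $\mu^*-h\le x_{a^*}$. Hence $y_{a^*}=0$ for every $m$, and $a^*$ is marked with probability at most $|\mathcal M|e^{-L}\le Ke^{-L}$.

Let $a$ be active with $w(a)>400L^2h$, and choose $w>400L^2h$ with $r(w,a)\ge1$. We claim that for some $m\in\mathcal M$, at least $m/(4L)$ of the cells in the sum $r(w,a)$ contain at most $m$ arms each. If a cell is empty, take $m=1$. Otherwise, assign each cell to the smallest $m\in\mathcal M$ with $c_i(w)\le m$. The cell then contributes at most $2/m$ to the resistance, and the claim follows from $|\mathcal M|\le2L$.

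Each of these cells corresponds to an interval of means of length $w$ inside $[\mu(a),\mu^*]$. Call a point of $U+h\mathbb Z$ *useful* if it lies in such an interval at distance at least $(L+3)h$ from both ends. Each interval has at least $w/(2h)$ useful points, so there are at least $50Lm$ in total. A useful point $z$ satisfies
$$z\in\mathcal Z,\qquad z\ge x_a+h,\qquad d(z)\le m+Ke^{-L}\le2m .$$

Correlated sampling preserves the law of step 2, so we may imagine that the gate coins of all grid points are tossed in advance. The coin of a useful point succeeds with probability at least $\sigma(-2)\ge1/9$. By the Chernoff bound, at least $2Lm$ of these coins succeed, except with probability $e^{-L}$. In that case the scan creates all its $2Lm$ gates at or above $x_a+h$. Then $y_a=2L$, and $a$ is marked except with probability $e^{-L}$.

The total failure probability over all arms and phases is at most $5KTe^{-L}\le\delta$. Outside this event, $a^*$ stays active, and $a$ is not played after the first phase with $400L^2h_\ell<w(a)$. That phase has $h_\ell\ge w(a)/(800L^2)$. Summing the geometrically increasing $n_\ell$ gives the bound on $N(a)$. ∎

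### A.4 Proof of Theorem 3

We need two lemmas. The first is a moment inequality of Rio (2009). It applies to our $p$ because $p\ge\ln8>2$.

**Lemma 3.** *If $(M_k)$ is a martingale in $L^p$ and $p\ge2$, then*
$$\|M_k\|_p^2\le\|M_{k-1}\|_p^2+(p-1)\|M_k-M_{k-1}\|_p^2 .$$

We state the second lemma for random means, since this is needed for Theorem 4.

*The two runs.* There are $K$ *items* with independent means $\theta_j\sim\nu_j$, where $\nu_j$ is a law on $[1/4,3/4]$. A uniformly random permutation, which we include in the seed, assigns the items to the arms. Two runs share $\theta$ and the seed. In each run, item $j$ has its own stack of i.i.d. Bernoulli$(\theta_j)$ rewards, which are read in order. Let $\tau,\tau'$ be the two sequences of items played. By replicability, $\mathbb P(\tau\ne\tau'\mid\theta)\le\rho$.

Fix an integer $n\ge0$. Let $D_j,D_j'$ be the first $n$ entries of the two stacks of item $j$. An item is *promoted* when it is chosen for the $(n+1)$-th time.

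*Transport weights.* A *transport weight* from $j$ to $b$ is a function $\Psi_{jb}$ of $(\theta_j,D_j,D_j')$ such that
$$\mathbb E[\Psi_{jb}\mid\theta_j,D_j]=0,\qquad \mathbb E[g(D_j,D_j')\Psi_{jb}]=\mathbb E_{\nu_b}g-\mathbb E_{\nu_j}g \tag{5}$$
for every symmetric function $g$. Here $\mathbb E_\nu g$ is the expectation of $g(D_j,D_j')$ when $\theta_j\sim\nu$.

*Chains.* Let $\lambda=\lceil4\ln K\rceil\le5p$. A *chain* from $1$ to $a$ is a sequence of disjoint sets of items $B_0=\{1\},B_1,\dots,B_M=\{a\}$, with $M\ge1$ and $|B_i|\ge\lambda$ for $0<i<M$.

**Lemma 4 (Chain inequality).** *Suppose that for all $i<M$, $j\in B_i$ and $b\in B_{i+1}$ there is a transport weight with $\mathbb E[|\Psi_{jb}|^p\mid\theta_j]^{1/p}\le\psi_j(\theta_j)$. Put*
$$V=\sum_{i<M}\sum_{j\in B_i}\frac{\mathbb E\psi_j^2}{|B_i|^2}.$$
*Then*
$$\mathbb P(\tau=\tau'\text{ and }\tau\text{ promotes }1)\le10\,\mathbb P(\tau\text{ promotes }a)+100\rho\sqrt{pV}. \tag{6}$$

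*Proof.* For a list $u$ of distinct items, let $F(u)$ be the event that the ordered list of items promoted in the first run begins with $u$. Let $E(u)$ be the event that this holds in both runs, and let $P(u)=\mathbb P(E(u))$. We write $vj$ for the list $v$ followed by $j$.

Put $f_i(v)=|B_i\cap v|/|B_i|$. Call $v$ *open* if $f_i(v)<1/2$ for all $0\le i\le M$. For open $v$, let $\alpha_i(v)$ be the average of $P(vj)$ over $j\in B_i\setminus v$.

**Step 1: reduction to neighboring sets.** Define
$$\Phi(v)=\frac1{\ln K}\ln\Big(\frac1{M-1}\sum_{0<i<M}K^{4f_i(v)}\Big),$$
with $\Phi=0$ if $M=1$. This potential is zero on the empty list and does not decrease when an item is appended. It is at least one if $f_i(v)\ge1/2$ for some $0<i<M$.

Let $\omega_i(v)$ be the share of the $i$-th term in the sum. Since $e^t-1\le2t$ on $[0,1]$, appending an item of $B_i$ with $0<i<M$ increases $\Phi$ by at most $8\omega_i(v)/|B_i|$.

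On the event on the left of (6), the common list has a first prefix that is not open. This prefix ends in $1$, or ends in $a$, or has $\Phi\ge1$. Summing increments along the list, the left side of (6) is therefore at most
$$\sum_{v\text{ open}}\Big(\alpha_0(v)+\alpha_M(v)+8\sum_{0<i<M}\omega_i(v)\alpha_i(v)\Big).$$
We have $\sum_{v\text{ open}}\alpha_M(v)\le\mathbb P(\tau\text{ promotes }a)$. Writing each $\alpha_i-\alpha_M$ as a telescoping sum, we bound the last display by $10\,\mathbb P(\tau\text{ promotes }a)+\mathcal R$, where
$$\mathcal R=\sum_{v\text{ open}}\ \sum_{i<M}\ \sum_{j\in B_i\setminus v}\ \sum_{b\in B_{i+1}\setminus v}\gamma_i(v)\,\big(P(vj)-P(vb)\big)$$
and
$$\gamma_i(v)=\frac{1+8\sum_{0<i'\le i}\omega_{i'}(v)}{|B_i\setminus v|\,|B_{i+1}\setminus v|}\le\frac{36}{|B_i|\,|B_{i+1}|}.$$

**Step 2: only disagreeing runs contribute.** For $j,b\notin v$, put $G=\mathbf 1_{E(vj)}-\mathbf 1_{E(vb)}$. This variable depends on the stacks of $j$ only through $(D_j,D_j')$, and its conditional expectation given $(D_j,D_j')$ is symmetric.

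If $\theta_j$ had law $\nu_b$, the random permutation would make $j$ and $b$ exchangeable, and $G$ would have mean zero. The second identity in (5) therefore gives
$$P(vj)-P(vb)=-\mathbb E[G\Psi_{jb}].$$
The first identity in (5) gives $\mathbb E[\mathbf 1_{F(u)}\Psi_{jb}]=0$ for every $u$.

Let $\kappa$ be the first position in the list of the first run that is not matched by the list of the second run, with $\kappa=\infty$ if there is none. Then $F(u)\setminus E(u)=F(u)\cap\{\kappa\le|u|\}$, and so
$$P(vj)-P(vb)=\mathbb E\big[(\mathbf 1_{F(vj)}-\mathbf 1_{F(vb)})\,\mathbf 1\{\kappa\le|v|+1\}\,\Psi_{jb}\big].$$
It follows that $\mathcal R=\mathbb E[Y_\kappa\mathbf 1\{\kappa<\infty\}]$, where for $1\le l\le K$
$$Y_l=\sum_{i<M}\sum_{j\in B_i}\sum_{b\in B_{i+1}}\Gamma_l(j,b)\Psi_{jb},\qquad 
\Gamma_l(j,b)=\sum_{\substack{v\text{ open},\ j,b\notin v\\ |v|+1\ge l}}\gamma_i(v)\,(\mathbf 1_{F(vj)}-\mathbf 1_{F(vb)}).$$
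At most one $v$ contributes to $\Gamma_l(j,b)$, namely the list promoted before the earlier of $j$ and $b$. Hence $|\Gamma_l(j,b)|\le36/(|B_i||B_{i+1}|)$.

**Step 3: cancellation between items.** Condition on $\theta$, the seed and the stacks of the first run. The coefficients $\Gamma_l$ are then fixed. The sums $\sum_b\Gamma_l(j,b)\Psi_{jb}$ are centered and independent over $j$, since the $j$-th depends only on $D_j'$. They are therefore martingale differences given $\theta$ alone. By Lemma 3,
$$\mathbb E[|Y_l|^p\mid\theta]^{1/p}\le36\Big(p\sum_{i<M}\sum_{j\in B_i}\frac{\psi_j^2}{|B_i|^2}\Big)^{1/2}.$$
Since $\kappa<\infty$ implies $\tau\ne\tau'$, Hölder's inequality gives
$$\mathbb E[|Y_\kappa|\mathbf 1\{\kappa<\infty\}\mid\theta]\le\rho^{1-1/p}K^{1/p}\max_l\mathbb E[|Y_l|^p\mid\theta]^{1/p}.$$
Here $\rho^{1-1/p}K^{1/p}=e\rho$. Averaging over $\theta$ and applying Jensen's inequality yields $\mathcal R\le100\rho\sqrt{pV}$. ∎

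*Proof of Theorem 3.* Let $\nu_j$ be the point mass at $3/4-\Delta_j$. Fix $a\ne1$, and put $w=2w_\rho(a)$ and $W=\lambda w$. Then $r(w,a)<\rho^{-2}$, and in particular all cells in this sum are nonempty.

For the interior sets of the chain, take the cells of width $W$ numbered $2,\dots,\lfloor\Delta_a/W\rfloor$, if there are any. Each is a union of $\lambda$ nonempty cells from the sum $r(w,a)$. So this is a chain, and
$$\sum_{i<M}\frac1{|B_i|}\le1+r(w,a)\le\frac2{\rho^2}.$$
Means in neighboring sets differ by at most $2W$. Choose $n=\lfloor(20000\,pW)^{-2}\rfloor$.

Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of $D_j$ and $D_j'$ for the mean $\theta_b$ against $\theta_j$. Define
$$\Psi_{jb}=(\Lambda+1)(\Lambda'-1)=(\Lambda\Lambda'-1)+(\Lambda'-\Lambda).$$
This satisfies (5), because $\mathbb E\Lambda'=1$ and $\mathbb E[g\,(\Lambda'-\Lambda)]=0$ for symmetric $g$.

The ratio $\Lambda$ is a product of $n$ independent factors of mean one, each within $8W$ of one. Put $t=64pW^2$, so that $nt\le1/2$. By Lemma 3, the partial products satisfy $\|\Lambda_k\|_p^2\le(1+t)^k$. Applying the lemma again to $\Lambda_k-1$ gives
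$$\|\Lambda-1\|_p^2\le t\sum_{k<n}(1+t)^k=(1+t)^n-1\le2nt\le1 .$$
Since $\Lambda$ and $\Lambda'$ are independent, we may take $\psi_j=3\sqrt{2nt}\le34W\sqrt{pn}$. The last term of (6) is then at most $5000\,pW\sqrt n\le1/4$.

By (4), $n\le4/\Delta_{\min}^2$. The hypothesis thus makes the left side of (6) at least $3/4-\rho\ge1/2$. Hence $a$ is promoted with probability at least $1/40$, and
$$\mathbb EN(a)\ge\frac{n+1}{40}\ge\frac{c}{p^4w_\rho(a)^2}.$$

For the regret bound, note that a $\rho$-replicable algorithm is also $1/4$-replicable. If the hypothesis on the best arm holds, apply the last display with $\rho=1/4$, multiply by $\Delta_a$ and sum over $a$. If it fails, the expected regret is at least
$$\tfrac14\,(T-4/\Delta_{\min}^2)\,\Delta_{\min}\ge K/\Delta_{\min}^2\ge H_*/2,$$
where the last step uses Lemma 1. ∎

### A.5 Proof of Theorem 4

For small $\rho$, neighboring means are too far apart for the likelihood ratios of the previous proof. We therefore apply Lemma 4 to a random perturbation of the instance. We then show that an algorithm with low regret must behave similarly on the original and the perturbed instance.

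**Step 1: the perturbed instance.** Put $\theta_j^0=3/4-\Delta_j$ and $W=\lambda/K$. For large $K$ we have $W\le1/4$. Let $\varphi_j$ be the probability density on $[1/4,3/4]$ proportional to $e^{-|t-\theta_j^0|/W}$. Its normalizing constant lies in $[W/2,2W]$. Under $\nu_j$, the mean $\theta_j$ is drawn from $\varphi_j$ with probability $j/K$, and equals $\theta_j^0$ otherwise.

Fix $a>K/2$. Form a chain by splitting $2,\dots,a-1$ into consecutive sets with sizes in $[\lambda,2\lambda)$. Items $j,b$ in neighboring sets satisfy $|\theta_j^0-\theta_b^0|\le W$.

Let $Q_j$ be the distribution function of $\nu_j$. It satisfies
$$|Q_j(t)-\mathbf 1\{t\ge\theta_j^0\}|\le2e^{-|t-\theta_j^0|/W}.$$
The same holds for $b$, and consequently $|Q_j-Q_b|\le CW\varphi_j$ on $[1/4,3/4]$.

Let $S_j'(N)$ be the score of the first $N$ rewards of item $j$ in the second run, that is, the sum of $(R-\theta_j)/(\theta_j(1-\theta_j))$ over these rewards $R$. Given $\theta$, its terms are independent, centered and bounded by $4$. For symmetric $g$, integration by parts gives
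$$\mathbb E_{\nu_b}g-\mathbb E_{\nu_j}g=\int_{1/4}^{3/4}(Q_j-Q_b)(t)\;2\,\mathbb E[g\,S_j'(n)\mid\theta_j=t]\,dt .$$
Hence
$$\Psi_{jb}=2S_j'(n)\,\frac{(Q_j-Q_b)(\theta_j)}{(j/K)\,\varphi_j(\theta_j)}\,\mathbf 1\{\theta_j\ne\theta_j^0\}$$
is a transport weight. By Lemma 3 we may take $\psi_j=CW\sqrt{pn}\,(K/j)\,\mathbf 1\{\theta_j\ne\theta_j^0\}$. This gives
$$V\le CW^2pn\Big(K+\frac{K\ln K}{\lambda^2}\Big)\le\frac{Cp^3n}{K}.$$
Choose $n=\lfloor c_1K/(\rho^2p^4)\rfloor$ with a sufficiently small universal $c_1\in(0,1/2]$. For every $a>K/2$, Lemma 4 gives, on the perturbed instance,
$$\mathbb P(\tau=\tau'\text{ and }\tau\text{ promotes }1)\le10\,\mathbb P(\tau\text{ promotes }a)+\tfrac14. \tag{7}$$

**Step 2: consequences of low regret.** Suppose that the expected regret at $\theta^0$ is at most $R_0=\eta K^2/(\rho^2p^4)$, where $\eta\in(0,1)$ is a universal constant to be chosen.

At least $K/2$ items satisfy $a>K/2$, and each has gap at least $1/10$. One of them is therefore promoted with probability at most $20R_0/(K(n+1))\le C\eta$. Fix this $a$. If item $1$ is not promoted, the regret is at least $(T-n)/(4K)\ge T/(8K)$. This has probability at most $8\eta$.

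Let $y=\theta-\theta^0$ be the random perturbation, and let $N_j(\tau)$ count the plays of $j$ in $\tau$. Call $\tau$ *good for $y$* if it promotes $1$, does not promote $a$, and satisfies
$$\sum_{j\ge2}N_j(\tau)\,y_j^2\le\frac{\sqrt\eta}{\rho^2p}. \tag{8}$$
For $j\ge2$ we have $\mathbb Ey_j^2\le8W^2j/K\le64W^2\Delta_j$. If $\tau$ is generated at $\theta^0$ independently of $y$, the left side of (8) thus has expectation at most $64W^2R_0\le C\eta/(\rho^2p)$.

For $t\in[0,1]$, let $q_y(t)$ be the probability, at the means $\theta^0+ty$, that $\tau=\tau'$ and $\tau$ is good for $y$. Markov's inequality and replicability give
$$\mathbb E\,q_y(0)\ge1-\rho-C\sqrt\eta. \tag{9}$$

**Step 3: transfer to the perturbed instance.** Fix $y$ with $y_1=0$. Given the seed, whether a run produces a particular sequence $\tau$ depends only on the first $N_j(\tau)$ rewards of each item. Differentiating and using the symmetry of the two runs,
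$$q_y'(t)=2\,\mathbb E\big[\mathbf 1\{\tau\text{ is good},\ \tau'=\tau\}\,Z\big],\qquad Z=\sum_{j\ge2}y_j\,S_j'(N_j(\tau)),$$
where the scores and the expectation are taken at $\theta^0+ty$.

Given the seed and the first run, $Z$ is centered. We may therefore replace $\tau'=\tau$ by $\tau'\ne\tau$ and change the sign. When $\tau$ is good, Lemma 3 and (8) bound the conditional $L^p$ norm of $Z$ by $4\eta^{1/4}/\rho$. By Hölder's inequality and replicability at $\theta^0+ty$,
$$|q_y'(t)|\le2\rho^{1-1/p}\cdot\frac{4\eta^{1/4}}{\rho}\le8e\,\eta^{1/4}.$$

Since $\mathbb P(y_1\ne0)=1/K$, it follows from (9) that
$$\mathbb E\,q_y(1)\ge1-\rho-\frac1K-C\eta^{1/4}\ge0.95$$
for large $K$ and sufficiently small $\eta$. The left side of (7) is then at least $0.95$, while its right side is at most $10\cdot0.05+0.25=0.75$. This contradiction shows that the expected regret exceeds $R_0$. The second form of the bound follows from $H_1\le4K(1+\ln K)$. ∎
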